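# Admissible scores for scanning aligned sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variant intervals shared by some of $N$ aligned Gaussian sequences of length $T$ are often detected by scanning a sum of scores $\sum_i g(Z_i)$ at a level $\alpha$. We ask when $g$ can be replaced by another score that is asymptotically as powerful against every signal of bounded mean square, and more powerful against some. We consider short windows and unbounded scores that increase with $|z|$ at most quadratically. When $\log(T/\alpha)\sim cN$ with $c>0$, a score admits no such improvement if and only if the tilted density describing its false positives is a Gaussian location mixture. Every other score is dominated by one with this property. The sum of chi-squares is the only score admissible for all $c$. The mixture likelihood ratio and weighted chi-square scores of Siegmund, Yakir and Zhang are dominated for every $c$ and every assumed carrier fraction $p_0<1$. We also determine how far the level can be lowered, by a test of any form, without losing power. For the mixture likelihood ratio with $p_0=N^{-\gamma}$, $\log(T/\alpha)=N^\zeta$, $\gamma,\zeta>0$, $\gamma+\zeta<1$ and windows of polynomial length, $\log(T/\alpha)$ can be multiplied by a factor asymptotic to $(\pi\gamma\log N)^{1/2}/6$, and by no more.

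## 1. Introduction

This paper concerns the choice of a statistic for detecting inherited copy number variants. Such a variant shifts the mean of an intensity profile over a short interval. The interval is common to all carriers, but the number of carriers and the sizes of their shifts are unknown. Evidence can be pooled by computing a standardized sum $Z_i$ for each sample in each window, applying a score $g$, and adding over samples.

Zhang et al. (2010) used $g(z)=z^2$. To gain power against rare variants, Siegmund, Yakir and Zhang (2011), hereafter SYZ, introduced the mixture likelihood ratio $\log(1-p_0+p_0e^{z^2/2})$, studied a weighted chi-square, and approximated the false positive rate for a general smooth $g$. Their power curves show a trade-off in which the best $p_0$ depends on the signal. We ask whether all of that trade-off is necessary. Can a score be improved for some configurations of carriers at no cost for any other?

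The answer depends on a density that SYZ use only to compute significance levels. Their change of measure replaces the normal density $\varphi$ by $f\propto e^{\theta g}\varphi$, which describes the $Z_i$ in a window that gives a false positive. In a true variant interval, the $Z_i$ are described by a location mixture of $\varphi$. We show that, when the threshold is proportional to $N$, a score is asymptotically admissible among scores exactly when $f$ is such a mixture. In other words, its false positives must look like some true signal. Neither of the two scores of SYZ passes this test for any $p_0<1$.

Work since SYZ has mostly compared statistics through detection boundaries. Following Donoho and Jin (2004), boundaries for aligned signals were found by Jeng, Cai and Li (2013) and Chan and Walther (2015). Summed scores that attain such boundaries are given by Chan (2017), for the sequential problem of Xie and Siegmund (2013), and by Chan and Chen (2017) and Hu et al. (2021). A boundary expressed in powers of $N$ does not register constant or logarithmic factors in $\log T$, which are our subject.

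Finer results for a single window include the error exponents of Ligo, Moustakides and Veeravalli (2015) and Mukherjee and Sen (2020), and the comparisons of Porter and Stewart (2020). Pinelis (2010) compares the scores $|z|^p$ by their efficiency, and Kock and Preinerstorfer (2023) by the alternatives against which they are consistent. To our knowledge, the scores that cannot be uniformly improved have not been identified, nor has the size of the possible improvement.

Two classical ideas underlie the proofs. One is the comparison of tests at small levels through relative entropy [Hoeffding (1965); Bahadur (1967)]. The other is information projection on a convex set [Topsøe (1979); Csiszár (1984)], which also gives the growth optimal e-values of Grünwald, de Heide and Koolen (2024). Here we project on the set of signals that a given scan already detects.

Section 2 sets out the model and the meaning of domination. Section 3 characterizes the admissible scores. Section 4 measures the loss of the scores designed for rare variants and gives an explicit replacement. Section 5 is a discussion, and the proofs are in two appendices.

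## 2. Models and scan statistics

### 2.1. Problem formulation

We observe independent normal variables $X_{it}$, $1\le i\le N$, $1\le t\le T$. As in the theoretical part of SYZ, baselines and variances are known, and we take them to be 0 and 1. A *window* is an interval $J\subset\{1,\dots,T\}$ with $T_0\le |J|\le T_1$, where $1\le T_0\le T_1\le T$. Put
$$Z_i(J)=|J|^{-1/2}\sum_{t\in J}X_{it},\qquad G(J)=\sum_{i=1}^N g\{Z_i(J)\}.$$
Under the null hypothesis all means vanish. An alternative consists of a window $J_0$ and a vector $\boldsymbol\mu\in\mathbb R^N$, with $\mathrm EX_{it}=\mu_i|J_0|^{-1/2}1\{t\in J_0\}$. The carriers are the samples with $\mu_i\ne0$.

For a level $0<\alpha\le1/2$, let $b$ be the smallest number with $\mathrm P_0\{\max_JG(J)>b\}\le\alpha$. The power $\operatorname{pow}_g$ is the probability that $G(J)>b$ for some window meeting $J_0$. The quantities $T,T_0,T_1,\alpha$ may depend on $N$. With $L=\log(T/\alpha)$, we assume that as $N\to\infty$,
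$$L\to\infty,\qquad L/N\to c\in[0,\infty),\qquad \log T_1=o(L).\tag{2.1}$$
The case $c>0$ covers long sequences at a fixed level. It also covers the asymptotics of SYZ, where $T$ is subexponential and $\alpha$ is exponentially small.

### 2.2. Scores

A *score* is an even function $g$, nondecreasing and unbounded on $[0,\infty)$, such that
$$|g(z)-g(z')|\le C(1+|z|+|z'|)(1+|z-z'|)\tag{2.2}$$
for some $C$. This allows jumps and implies $g(z)=O(z^2)$ at infinity. Scores related almost everywhere by an increasing affine map give the same scan and are called *equivalent*. Except in Theorem 5, scores do not depend on $N$.

Our main examples are the mixture likelihood ratio and the weighted chi-square,
$$\log(1-p_0+p_0e^{z^2/2}),\qquad \frac{z^2}{2}\,\frac{p_0e^{z^2/2}}{1-p_0+p_0e^{z^2/2}},\qquad 0<p_0<1,\tag{2.3}$$
and the soft and hard thresholded chi-squares [cf. Fan (1996)],
$$(z^2-a^2)_+/2,\qquad (z^2/2)1\{|z|>a\},\qquad a>0.\tag{2.4}$$

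### 2.3. Domination

A scan with score $\tilde g$ is *as good as* a scan with score $g$ if, for every $K<\infty$,
$$\limsup_{N\to\infty}\ \sup_{J_0,\ \|\boldsymbol\mu\|^2\le KN}\ (\operatorname{pow}_g-\operatorname{pow}_{\tilde g})\le0.\tag{2.5}$$
The supremum includes a single carrier with a shift of order $N^{1/2}$, as well as $N$ carriers with bounded shifts. We say that $\tilde g$ *dominates* $g$ if, at the same level, $\tilde g$ is as good as $g$ but not conversely. A score is *admissible* if no score dominates it.

*Remarks.* (i) Whenever we prove domination, there are alternatives along which $\operatorname{pow}_g\to0$ and $\operatorname{pow}_{\tilde g}\to1$. If $\liminf_{z\to\infty}g(z)/z^2>0$, as in (2.3) and (2.4), our improvements satisfy (2.5) with the supremum over all of $\mathbb R^N$.

(ii) The definition ignores differences in power that tend to zero. For one window and fixed $N$, a convex score is admissible in the exact sense, because its acceptance region is convex [Birnbaum (1955); Stein (1956)]. That argument rests on remote alternatives, where the power is close to one.

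## 3. Characterization of the admissible scores

Let $Z$ be standard normal, and put
$$m(\mu)=\mathrm Eg(Z+\mu),\qquad \psi(t)=\log\mathrm Ee^{tg(Z)}.$$
For $c>0$, define
$$x=x_g(c)=\min_{t>0}\frac{c+\psi(t)}{t},\qquad f=e^{\theta g-\psi(\theta)}\varphi,\tag{3.1}$$
where $\theta$ is the minimizer. It exists because the ratio is lower semicontinuous and diverges at $0$ and $\infty$. It is unique by strict convexity of $\psi$.

We shall see that $b/N\to x$. If $\psi$ is finite beyond $\theta$, then $\psi'(\theta)=x$, so $\theta$ is the tilt used by SYZ. By the conditional limit theorem of Csiszár (1984), $f$ is the limiting null density of $Z_1(J)$ given that $G(J)>Nx$.

Let $\mathcal M$ be the set of densities $H*\varphi$, with $H$ a symmetric probability distribution. Write $D(q\|q')$ for relative entropy and $D(q)=D(q\|\varphi)$. Put
$$\mathcal A(v)=\Big\{q\in\mathcal M:\ D(q)<\infty,\ \int gq\ge v\Big\},\qquad \Gamma(v)=\inf_{q\in\mathcal A(v)}D(q),\qquad c^*=\Gamma(x).$$
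Up to its boundary, $\mathcal A(x)$ is the set of signals that the scan detects. Thus $c^*$ is the information per sample in the weakest of them.

**Theorem 1.** *Assume (2.1) with $c>0$. For a score $g$, the following are equivalent:*

*(i) $g$ is admissible;*

*(ii) $c^*=c$;*

*(iii) $f\in\mathcal M$.*

*If they fail, then $c^*>c$, and $g$ is dominated by an admissible score $\log(q/\varphi)$ with $q\in\mathcal M$.*

The improvement is constructed as follows. For $v>m(0)$, minimizing sequences for $\Gamma(v)$ converge to a density $q_v\in\mathcal M$. The score $g_v=\log(q_v/\varphi)$ is smooth and convex, and for some $\lambda>0$,
$$\mathrm Eg_v(Z+\mu)-\Gamma(v)\ \ge\ \lambda\{m(\mu)-v\}\qquad\text{for every }\mu\in\mathbb R.\tag{3.2}$$
Adding (3.2) over the samples compares the two scans for all configurations at once. The score in Theorem 1 is $g_v$ with $\Gamma(v)=c$. The choice $v=x$ instead converts the gain into a lower false positive rate.

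**Theorem 2.** *Assume (2.1) with $c>0$. Let the scan with score $g$ have level $\alpha$, and let $\alpha'=\alpha e^{-\delta N}$.*

*(a) If $0\le\delta<c^*-c$, the scan with score $g_x$ and level $\alpha'$ is as good as the scan with $g$.*

*(b) If $\delta>c^*-c$, then for any sequence of tests of level $\alpha'$, of any form, there are alternatives with $\|\boldsymbol\mu\|^2=O(N)$ along which $\operatorname{pow}_g\to1$ and the tests reject with probability tending to $0$.*

Hence, for lowering the level without losing power, nothing is gained on the exponential scale by leaving the class of summed scores.

Condition (iii) can be checked from the complex singularities of $g'$. The next result also covers $c=0$, which needs a separate argument.

**Theorem 3.** *Assume (2.1).*

*(a) The score $z^2$ is admissible for every $c\ge0$.*

*(b) A score not equivalent to $z^2$ is inadmissible for $c=0$ and for all sufficiently small $c>0$.*

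*(c) The scores (2.3) and (2.4) are inadmissible for every $c\ge0$.*

The mixture likelihood ratio can be read as a Bayes factor with a flat prior on the size of a carrier's shift. Its improvements use priors of a quite different kind.

**Proposition 1.** *Suppose that $g(z)\sim z^2/2$ as $z\to\infty$ and that $g$ is inadmissible at some $c>0$. If $v=x$ or $\Gamma(v)=c$, the mixing distribution of $q_v$ is supported on an infinite set with no finite limit point.*

*Remarks.* (i) Theorem 3 does not say that $z^2$ dominates other scores. An admissible score can have poor power against particular alternatives.

(ii) The criterion can determine a tuning parameter. The score of Chan and Chen (2017) is $\log(q/\varphi)$, where $q$ is the density of $(1-p_0)N(0,1)+p_0N(0,2)$. For $0<p_0<1$ it is admissible exactly when $D(q)=c$; see Section A.3.

## 4. Power comparisons for rare variant scores

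We now evaluate $c^*/c$. Its reciprocal is the supremum of the Bahadur efficiency of $g$, relative to the likelihood ratio test, over the mixtures with $\int gq=x$.

For the scores (2.3) with $p_0<1/2$, put $a^2=2\log\{(1-p_0)/p_0\}$. Each of our four examples is then equivalent to a function $k_a(u)$ of $u=(z^2-a^2)/2$, which has a limit $k(u)$ as $a\to\infty$. Table 1 lists these functions and the constants
$$K_1=\int k(u)e^{-u/2}\,du,\qquad K_2=\int k(u)^2e^{-u}\,du,\qquad R=K_1^2/K_2.$$

**Table 1.** *Constants for four scores*

| Score | $k_a(u)$ | $K_1$ | $K_2$ | $R$ |
|---|---|---|---|---|
| Mixture likelihood ratio | $\log(1+e^u)$ | $2\pi$ | $\pi^2/3$ | $12$ |
| Weighted chi-square | $(1+2u/a^2)e^u/(1+e^u)$ | $\pi$ | $1$ | $\pi^2$ |
| Soft threshold | $u_+$ | $4$ | $2$ | $8$ |
| Hard threshold | $(1+2u/a^2)1\{u>0\}$ | $2$ | $1$ | $4$ |

Define
$$\ell=\log\frac{\varphi(a)}{ac},\qquad \Lambda(y)=\min_{r\in\mathbb R}\int_{-\infty}^ye^{rt-t^2/2}\,dt=\min_{r\in\mathbb R}\frac{\Phi(y-r)}{\varphi(r)},\quad y>0.\tag{4.1}$$
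Roughly, $e^\ell$ is the expected number of null samples with $Z_i>a$, divided by $L$. The function $\Lambda$ increases to $(2\pi)^{1/2}$, and $\Lambda(y)\sim ey$ as $y\to0$.

**Theorem 4.** *(a) For each score in Table 1, if $a\to\infty$ and $c>0$ varies so that $\ell\to\infty$, then*
$$\frac{c^*}{c}\sim\frac{a\,\Lambda(\ell/a)}{R}.$$
*The right side tends to infinity. It is asymptotic to $e\ell/R$ if $\ell=o(a)$, and to $(2\pi)^{1/2}a/R$ if $a=o(\ell)$.*

*(b) For the mixture likelihood ratio with $a\ge1$ and $\ell\le0$, we have $c^*/c\le1+Ce^{\ell/2}$ for an absolute constant $C$.*

Theorem 4 concerns limits taken after $N\to\infty$. For the mixture likelihood ratio we can also let $p_0$ depend on $N$, and use an explicit replacement. Fix $0<\eta<1/3$. Let $y=\min\{(1-\eta)\ell/a,\ a\}$, let $r$ be the minimizer in (4.1), and put $\beta=(a+r)/2$ and $d=a+y$. Define
$$\tilde g(z)=\begin{cases}e^{\beta(|z|-a)},&|z|\le d,\\ e^{\beta y}\{1+(z^2-d^2)/2\},&|z|>d.\end{cases}\tag{4.2}$$

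**Theorem 5.** *Let $g$ be the mixture likelihood ratio with $p_0=p_0(N)\to0$, used at level $\alpha$. Define $\ell$ with $c=L/N$, and suppose that $\ell\to\infty$ and $a^4\log(2T_1)=o(L)$. Put $\rho=a\Lambda(\ell/a)/12$.*

*(a) If $\log(T/\alpha')=(1-3\eta)\rho L$, the scan with score (4.2) and level $\alpha'$ satisfies (2.5), with the supremum over all $\boldsymbol\mu\in\mathbb R^N$.*

*(b) If $\log(T/\alpha')=(1+3\eta)\rho L$, then for any sequence of tests of level $\alpha'$ there are alternatives along which $\operatorname{pow}_g\to1$ and the tests reject with probability tending to $0$.*

For example, let $p_0=N^{-\gamma}$ and $L=N^\zeta$, with $\gamma,\zeta>0$, $\gamma+\zeta<1$ and $T_1$ polynomial in $N$. Then $\ell/a\to\infty$, and
$$\rho\sim(\pi\gamma\log N)^{1/2}/6.$$

The source of the loss is easiest to see when $\ell\gg a$. The null variance of the scores in Table 1 comes from values of $|z|$ within about $1/a$ of $a$. They are best suited to shifts near $a/2$, in line with the relation between signal and threshold in Donoho and Jin (2004). The information about such a shift is spread over a band of width of order one around $a$. The scores therefore use a fraction of order $1/a$ of it, whereas (4.2) uses the whole band.

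## 5. Discussion

The parameter $p_0$ was introduced as a prior carrier fraction. Theorem 4 shows that a small $p_0$ should also be compared with $L/N$. If $Np_0$ is much larger than $L\{\log(1/p_0)\}^{1/2}$, the mixture likelihood ratio is inefficient against every mixture on its detection boundary, including those whose carrier fraction equals $p_0$. If $Np_0$ is much smaller, little uniform improvement is possible.

This is consistent with the finding of SYZ that small values of $p_0$ do well under many conditions. The inequality $12>\pi^2$ likewise agrees with their slight numerical preference for the mixture likelihood ratio over the weighted chi-square, although it does not show that one dominates the other.

Our results are asymptotic, and the loss in Theorem 4 grows slowly. The power study of SYZ has $L\approx17$. With $N=1000$, this gives $\ell\approx0.2$ for $p_0=0.1$ and $\ell\approx-2.6$ for $p_0=0.01$, so the theory gives no reason to expect a large gain there. Computing $q_v$ is a convex minimization over mixing distributions, which we have not carried out numerically.

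Finally, admissibility here is relative to summed scores. The impossibility statements in Theorems 2(b) and 5(b) apply to all tests.

## Appendix A: Proofs for Section 3

### A.1. Reduction to mean scores

The variable $|Z+\mu|$ increases stochastically with $|\mu|$. Hence $m$ is even, continuous, unbounded and strictly increasing on $[0,\infty)$, and $\mathrm P\{G(J_0)>b\}$ increases with each $|\mu_i|$.

The function $I(v)=\sup_{t\ge0}\{tv-\psi(t)\}$ is convex, and it is finite because $g$ is unbounded. It vanishes at $m(0)$ and is strictly increasing thereafter. By (3.1), $I(x)=c$. Write $\sigma^2=\operatorname{var}g(Z)$, $F(\mu)=m(\mu)-m(0)$ and $S=\sum_im(\mu_i)$.

**Lemma 1.** *Assume (2.1). Then $b=Nx+o(N)$ if $c>0$, and $b=Nm(0)+\{\sigma+o(1)\}(2NL)^{1/2}$ if $c=0$. For all $K,\varepsilon>0$, uniformly over alternatives with $\|\boldsymbol\mu\|^2\le KN$,*
$$\operatorname{pow}_g\to0\ \text{ if }S\le b-\varepsilon(NL)^{1/2},\qquad \mathrm P\{G(J_0)>b\}\to1\ \text{ if }S\ge b+\varepsilon(NL)^{1/2}.$$

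*Proof.* Let $p(s)=\mathrm P_0\{G(J)>s\}$. There are at most $TT_1$ windows, and at least $T/(2T_1)$ disjoint ones. Therefore
$$1-e^{-Tp(s)/(2T_1)}\le\mathrm P_0\{\max_JG(J)>s\}\le TT_1p(s).\tag{A.1}$$
For fixed $\varepsilon>0$ and large $N$, it follows that $b\le s$ if $p(s)\le e^{-(1+\varepsilon)L}$, and that $b>s$ if $p(s)\ge e^{-(1-\varepsilon)L}$. The formulas for $b$ now follow from Cramér's theorem and the moderate deviation principle [Dembo and Zeitouni (1998), Theorems 2.2.3 and 3.7.1].

Put $\xi=g(Z+\mu)-m(\mu)$ and $W=1+|Z|$. By (2.2), $|\xi|\le A(|\mu|W+W^2)$ for a constant $A$. If $|t|\le1/(8A)$, then $|t\xi|\le2A^2t^2\mu^2+W^2/4$, so
$$\mathrm Ee^{t\xi}\le1+t^2\mathrm E(\xi^2e^{|t\xi|})\le1+Ct^2(1+\mu^2)e^{2A^2t^2\mu^2}\le e^{C't^2(1+\mu^2)}.$$
Taking $|t|$ to be a small multiple of $(L/N)^{1/2}$ gives
$$\mathrm P\{|G(J_0)-S|\ge\varepsilon(NL)^{1/2}\}\le2e^{-\varepsilon'L}$$
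for some $\varepsilon'>0$. This proves the last assertion.

At most $2T_1^2=e^{o(L)}$ windows $J$ meet $J_0$. For each of them the $Z_i(J)$ are independent, with means $\mu_i|J\cap J_0|/(|J||J_0|)^{1/2}$. Thus $G(J)$ is stochastically smaller than $G(J_0)$, and a union bound proves the remaining assertion. ∎

### A.2. Projection, and proofs of Theorems 1 and 2

The set $\mathcal M$ is convex. It is closed in $L^1$, since convergence of $H_n*\varphi$ makes $\{H_n\}$ tight. We use two standard inequalities:
$$D(q)\ge\int hq-\log\mathrm Ee^{h(Z)},\qquad D(H*\varphi)\le\frac12\int\mu^2\,dH.\tag{A.2}$$
The first shows that a bound on $D(q)$ gives a bound on the second moment of $q$, and that $\Gamma\ge I$. The second shows that $\Gamma$ is finite. Being convex, $\Gamma$ is continuous. It is nondecreasing, and $\Gamma\{m(0)\}=0$. Finally, (3.1) gives
$$D(q\|f)=D(q)-c-\theta\Big(\int gq-x\Big)\qquad\text{if }D(q)<\infty.\tag{A.3}$$

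**Lemma 2.** *Let $v>m(0)$. Every minimizing sequence for $\Gamma(v)$ converges in $L^1$ to the same $q_v\in\mathcal M$. The function $g_v=\log(q_v/\varphi)$ is a score, it satisfies (3.2), and $x_{g_v}(c')\le c'$ for all $c'>0$.*

*Proof.* The projection theorem of Topsøe (1979) and Csiszár (1984) states that if $\mathcal A$ is a convex set of densities with $\inf_{\mathcal A}D<\infty$, then some density $q^*$ satisfies
$$D(q)\ge D(q\|q^*)+\inf_{\mathcal A}D\qquad\text{for all }q\in\mathcal A.$$
Let $q_v$ be this density for $\mathcal A(v)$. By Pinsker's inequality, minimizing sequences converge to $q_v$, so $q_v\in\mathcal M$. Moreover,
$$\int g_vq\ge\Gamma(v)>0\qquad\text{for all }q\in\mathcal A(v).\tag{A.4}$$
In particular $q_v\ne\varphi$. As the logarithm of the Laplace transform of a symmetric measure, $g_v$ is even, convex and unbounded. Since $g_v\le z^2/2$, convexity gives $|g_v'|\le C(1+|z|)$. So $g_v$ is a score. Taking $t=1$ in (3.1) gives $x_{g_v}(c')\le c'$.

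Let $U(\mu)=m(\mu)-v$, and let $V(\mu)$ be the left side of (3.2). Suppose $U(\mu_1)<0<U(\mu_2)$. Apply (A.4) to the symmetric $H$ on $\{\pm\mu_1,\pm\mu_2\}$ with $\int U\,dH=0$. This gives $V(\mu_1)/U(\mu_1)\le V(\mu_2)/U(\mu_2)$. Also $V\ge0$ where $U=0$. Hence $\lambda=\sup_{U<0}V/U$ is finite and $V\ge\lambda U$ everywhere. It is positive because $U(0)<0$ and, by Jensen's inequality, $V(0)<0$. ∎

*Proof of Theorem 1.* We have $c^*\ge I(x)=c$.

*(ii) implies (iii) and (i).* By continuity of $\Gamma$, there are $q_n=H_n*\varphi$ with $\int gq_n>x$ and $D(q_n)\to c$. By (A.3) and Pinsker's inequality, $q_n\to f$ in $L^1$, so $f\in\mathcal M$.

Now let $\tilde g$ be as good as $g$, with corresponding $\tilde x$ and $\tilde f$. Fix $n$ and draw $\mu_1,\mu_2,\dots$ independently from $H_n$. By the law of large numbers and Lemma 1, $\operatorname{pow}_g\to1$ for almost every such sequence. Then $\operatorname{pow}_{\tilde g}\to1$, and Lemma 1 forces $\int\tilde gq_n\ge\tilde x$. Applying (A.3) to $\tilde g$ gives $q_n\to\tilde f$. Thus $\tilde f=f$, the two scores are equivalent, and $\tilde g$ does not dominate $g$.

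*(iii) implies (ii).* Since $\theta$ maximizes $tx-\psi(t)$, we have $\Delta:=x-\int gf=x-\psi'(\theta-)\ge0$. Also $D(f)=c-\theta\Delta$. If $\Delta=0$, then $f\in\mathcal A(x)$ and (ii) follows.

If $\Delta>0$, then $\psi=\infty$ beyond $\theta$. Hence $\theta g(z_n)\ge\{1-o(1)\}z_n^2/2$ for some $z_n\to\infty$. With $\nu_n=z_n+z_n^{1/2}$, monotonicity gives $\theta m(\nu_n)\ge\{1-o(1)\}\nu_n^2/2$. Put
$$q_n=(1-\varepsilon_n)f+\frac{\varepsilon_n}2\{\varphi(\cdot-\nu_n)+\varphi(\cdot+\nu_n)\},\qquad \varepsilon_n=\frac{\Delta}{m(\nu_n)-\int gf}.$$
Then $q_n\in\mathcal A(x)$, and by convexity $D(q_n)\le D(f)+\varepsilon_n\nu_n^2/2\le c+o(1)$.

*Domination when (ii) fails.* Choose $v\in(m(0),x)$ with $\Gamma(v)=c$. Lemma 2 gives
$$\mathrm Eg_v(Z+\mu)-x_{g_v}(c)\ge\lambda\{m(\mu)-v\}.\tag{A.5}$$
Add this over the samples and apply Lemma 1. Uniformly, $\operatorname{pow}_g\to0$ when $S\le N(v+x)/2$, and $\operatorname{pow}_{g_v}\to1$ when $S\ge N(v+x)/2$. Both hold for the constant vector $\boldsymbol\mu$ that gives equality. Hence $g_v$ dominates $g$.

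By (A.4), every $q\in\mathcal A(v)$ has $\int g_vq\ge c\ge x_{g_v}(c)$. The value of $c^*$ for $g_v$ is therefore at most $\Gamma(v)=c$. So $g_v$ satisfies (ii) and is admissible. ∎

If $\liminf g(z)/z^2>0$ and $K$ is large, then $S\ge Nx$ on the whole sphere $\|\boldsymbol\mu\|^2=KN$. There the improved statistic exceeds its threshold in the window $J_0$ with probability tending to one, uniformly. By monotonicity the same holds outside the sphere. This proves the extension to $\mathbb R^N$ stated in Section 2.3. The same argument applies to the other improvements in this appendix.

**Lemma 3.** *Let $q=H*\varphi$, and let $Q=\prod_{i=1}^N(q/\varphi)(Y_i)$, where the $Y_i$ are independent with density $q$. Draw $J_0$ uniformly from $n=\lfloor T/T_1\rfloor$ disjoint windows, and the $\mu_i$ independently from $H$. For every $s$, a test of level $\alpha'$ rejects with average probability at most*
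$$\mathrm P(\log Q>s)+(\alpha'+2T_1e^{s-L'})^{1/2},\qquad L'=\log(T/\alpha').$$

*Proof.* The likelihood ratio is $n^{-1}\sum_jQ_j$, where $Q_j=\prod_i(q/\varphi)\{Z_i(J_j)\}$. The terms with $Q_j>e^s$ contribute at most $\mathrm P(\log Q>s)$ to the rejection probability. The remaining part has null second moment at most $1+e^s/n$, by independence. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.* Here $L'/N\to c+\delta$.

(a) Lemma 2 gives
$$\mathrm Eg_x(Z+\mu)-x_{g_x}(c+\delta)\ge\lambda\{m(\mu)-v\},\qquad v=x-(c^*-c-\delta)/\lambda<x.$$
Now split the alternatives at $S=N(v+x)/2$, as after (A.5).

(b) Choose $q=H*\varphi\in\mathcal M$ and $c'$ with $\int gq>x$ and $D(q)<c'<c+\delta$. By Lemma 3 with $s=Nc'$, the average rejection probability tends to zero. For suitable $K$ and $\varepsilon$, the random alternative satisfies $\|\boldsymbol\mu\|^2\le KN$ and $S\ge N(x+\varepsilon)$ with probability tending to one. Some alternative in this set therefore has rejection probability $o(1)$, while $\operatorname{pow}_g\to1$ there by Lemma 1. ∎

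### A.3. Proof of Theorem 3

*The case $c>0$.* For $g=z^2$, the density $f$ is normal with variance greater than one, so $f\in\mathcal M$.

For a general score, call $t>0$ *good* if $\psi(t)<\infty$ and $e^{tg-\psi(t)}\varphi=H*\varphi$ almost everywhere for some $H$. Then $e^{tg-\psi(t)}$ agrees almost everywhere with the entire function
$$M(z)=\int e^{\mu z-\mu^2/2}\,dH(\mu),\qquad |M(z)|\le e^{|z|^2/2}.$$
Consequently $tg'=M'/M$ extends to a meromorphic function whose poles are simple, with positive integer residues.

If $M$ has no zeros, Hadamard's theorem shows that $\log M$ is a quadratic polynomial, so $g$ is equivalent to $z^2$. Otherwise $g'$ has a pole with some residue $r_0>0$, and every good $t$ is an integer multiple of $1/r_0$. For small $c$, the tilt $\theta$ solves $\theta\psi'(\theta)-\psi(\theta)=c$ and tends to zero with $c$. It is then not good, which proves (b) for small $c>0$.

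For (c), we show that no $t$ is good.

- For the mixture likelihood ratio, $1-p_0+p_0e^{z^2/2}$ has simple complex zeros, so a good $t$ is a positive integer. But $\psi(t)=\infty$ for $t\ge1$.
- The weighted chi-square has poles, so its derivative has double poles.
- The scores (2.4) are constant near zero, so they are not analytic.

For the score of Chan and Chen, the residues equal one and $\psi(t)<\infty$ only for $t<2$. So $t=1$ is the only good value, and $\theta=1$ exactly when $c=D(q)$.

*The case $c=0$.* Every score satisfies
$$F(\mu)\sim\tfrac12\mu^2\operatorname{cov}\{g(Z),Z^2\}\qquad(\mu\to0),\tag{A.6}$$
and the covariance is positive.

Suppose that $g$ is as good as $z^2$. Take all $\mu_i$ equal, with $\sum\mu_i^2=2(1+\varepsilon)(NL)^{1/2}$. By Lemma 1 the chi-square scan detects this alternative, so the scan with $g$ must do so too. Lemma 1 and (A.6) give $(1+\varepsilon)\operatorname{cov}\{g(Z),Z^2\}\ge2^{1/2}\sigma$. Letting $\varepsilon\to0$ yields equality in the Cauchy–Schwarz inequality, so $g$ is equivalent to $z^2$. This proves (a).

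For (b), we use the Hilbert space setting of Ingster and Suslina (2003). Center $g$ in $L^2(\varphi)$, and let $h_\mu(z)=e^{-\mu^2/2}\cosh(\mu z)-1$. Then $F(\mu)=\langle g,h_\mu\rangle$ and $\|h_\mu\|^2=\cosh(\mu^2)-1$. Let $\mathcal C$ be the closed convex cone generated by the $h_\mu$.

A finite positive combination of the $h_\mu$ is a constant plus a power series in $z^2$ with nonnegative coefficients. The same holds for every element of $\mathcal C$. Indeed, $L^2$ convergence of these convex functions implies locally uniform convergence on $\mathbb R$, and the bound $|h(z)-h(0)|\le h(|z|)-h(0)$ for complex $z$ allows Montel's theorem to be applied. A score in $\mathcal C$, being $O(z^2)$, is therefore equivalent to $z^2$.

If $g$ is not equivalent to $z^2$, its projection $h$ on $\mathcal C$ satisfies
$$\|h\|<\sigma,\qquad F_h(\mu):=\langle h,h_\mu\rangle\ge F(\mu)\quad\text{for all }\mu.$$
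If $h$ is quadratic, let $\tilde g=h$. Otherwise $h(z)/z^2\to\infty$, and the functions $h^{(n)}=\min\{h,\ h(0)+nz^2\}$ are scores converging to $h$ in $L^2$.

Fix $n_0>\limsup_{\mu\to\infty} F(\mu)/\mu^2$. Since $h^{(n_0)}\le h^{(n)}\le h$ for $n\ge n_0$, there is $\mu_0$ such that $F_{h^{(n)}}\ge F$ on $[\mu_0,\infty)$ for all such $n$. On $[0,\mu_0]$, (A.6) gives
$$|F_{h^{(n)}}(\mu)-F_h(\mu)|\le\|h^{(n)}-h\|\,\|h_\mu\|=o(1)F(\mu)$$
uniformly. Let $\tilde g=h^{(n)}$ with $n$ large.

In both cases $\tilde F/\tilde\sigma\ge(1+\varepsilon)^2F/\sigma$ for some $\varepsilon>0$. Split the alternatives at $\sum F(\mu_i)=\sigma(2NL)^{1/2}/(1+\varepsilon)$. Lemma 1 shows that $\tilde g$ dominates $g$. ∎

### A.4. Proof of Proposition 1

We use an analyticity argument of the kind introduced for channel capacity by Smith (1971). Write $q_v=H*\varphi$, and let $\Delta(\mu)\ge0$ be the difference of the two sides of (3.2). Since $g_v\le z^2/2$ and $m(\mu)\sim\mu^2/2$, we have $\lambda\le1$. Since $\lambda>0$, the mean of $g_v(Z+\mu)$ grows quadratically, so $H$ has unbounded support.

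Take a minimizing sequence $q_n$. Its second moments are bounded, so along a subsequence $\int(z^2/2)q_n\to\int(z^2/2)q_v+s$ with $s\ge0$. Integrals of locally bounded functions that are $o(z^2)$ converge to their values under $q_v$. Hence $\int gq_v\ge v-s$.

Now $D(q)$ equals $D(q\|\tfrac12e^{-|z|})+\int(z^2/2-|z|)q$ plus a constant. Lower semicontinuity of relative entropy therefore gives $\Gamma(v)\ge D(q_v)+s$. It follows that
$$\int\Delta\,dH=D(q_v)-\Gamma(v)-\lambda\Big(\int gq_v-v\Big)\le-s+\lambda s\le0.$$
So $H$ is supported on the zeros of the real analytic function $\Delta$.

If $\Delta\equiv0$, completeness of the normal family gives $g_v=\lambda(g-v)+\Gamma(v)$ almost everywhere. Then $\psi(\lambda)=\lambda v-\Gamma(v)$, so $I(v)\ge\Gamma(v)$. This is impossible. If $v=x$, then $I(v)=c<\Gamma(v)$. If $\Gamma(v)=c$, then $v<x$ and $I(v)<c$. Hence the zeros of $\Delta$ are isolated. ∎

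## Appendix B: Proofs for Section 4

### B.1. Preliminary estimates

The integral in (4.1) is strictly log-convex in $r$ and diverges as $r\to\pm\infty$. At the minimizer $r$, a variable $Y$ with density proportional to $e^{rt-t^2/2}1\{t\le y\}$ has mean zero. Integration by parts gives
$$\mathrm E(r-Y)=e^{ry-y^2/2}/\Lambda(y),\qquad \mathrm E\{(y-Y)(r-Y)\}=1.$$
Therefore
$$\Lambda'(y)=e^{ry-y^2/2}=r\Lambda(y),\qquad 0<r\le1/y.\tag{B.1}$$
Thus $\Lambda$ increases, $\Lambda(y)/y$ is nonincreasing, and $\Lambda(\infty)=(2\pi)^{1/2}$. Also $eye^{-y^2/2}\le\Lambda(y)\le ey$. The lower bound follows from (B.1), and the upper bound from taking $r=1/y$ in (4.1).

Write $g(z)=k_a(u)$ as in Table 1, with $a\ge1$. Then $0\le k_a(u)\le4\log(1+e^u)$, $\varphi(z)=\varphi(a)e^{-u}$, and $|u|\ge a|z-a|/2$ for $z\ge0$. Substituting $z=a+w/a$ and using dominated convergence, we obtain
$$\mathrm Eg=O\{a\varphi(a)\},\qquad \sigma^2\sim\mathrm Eg^2\sim2K_2\varphi(a)/a,\qquad \mathrm E(g^3e^{g/8})=O(\sigma^2).\tag{B.2}$$
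Hence $\bar\psi(t):=\psi(t)-tm(0)\sim\sigma^2t^2/2$ when $a\to\infty$ and $t\to0$.

If $\ell\to\infty$, then $c/\sigma^2\to0$. The function $\bar\psi(t)/t$ is increasing, so values $t>3c^{1/2}/\sigma$ may be ignored in (3.1). It follows that
$$x-m(0)\sim\sigma(2c)^{1/2}.\tag{B.3}$$

### B.2. Comparison with the explicit score

Let $a,\ell\to\infty$, and take $y,r,\beta,d,\tilde g$ from (4.2). Since $ay\to\infty$, (B.1) gives $r=o(a)$ and $\beta\sim a/2$. Let $\tilde m$ and $\tilde F$ correspond to $\tilde g$, and put $\kappa=K_1/\{a\Lambda(y)\}$. Note that $1/\kappa=O\{\min(a,ay)\}$.

**Lemma 4.** *Uniformly in $\mu$, $F(\mu)\le\{1+o(1)\}\kappa\tilde F(\mu)$.*

*Proof.* First let $0\le\mu\le1$. Then
$$F(\mu)\le\mathrm E[g(Z)\{\cosh(\mu Z)-1\}]\le\mu^2\mathrm E\{g(Z)\cosh Z\}\le\mu^2e^{-a^2/2+O(a)}.$$
On the other hand,
$$\tilde F(\mu)=\int_0^\infty\tilde g'(z)\{\Phi(\mu-z)+\Phi(-\mu-z)-2\Phi(-z)\}\,dz.$$
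The expression in braces is nonnegative, and it equals $\mu^2\xi\varphi(\xi)$ for some $\xi$ with $|\xi-z|\le1$. Keeping only $z\in[a/2,a/2+1]$ gives $\tilde F(\mu)\ge\mu^2e^{-3a^2/8+o(a^2)}$. So $F\le o(\kappa)\tilde F$ in this range.

Now let $\mu\ge1$. Put
$$\nu=\mu+\beta,\qquad W=e^{\beta(\mu-a)+\beta^2/2},\qquad \omega(z)=g(z)e^{-\beta(z-a)}.$$
The negative half-line contributes at most $m(0)$ to $m(\mu)$. Hence
$$F(\mu)\le\int_0^\infty g(z)\varphi(z-\mu)\,dz=W\int_0^\infty\omega(z)\varphi(z-\nu)\,dz.\tag{B.4}$$
By log-concavity of $\Phi$ and $\nu\ge a/2$,
$$\Phi(a/4-\nu)\le e^{-a^2/32}\Phi(d-\nu).\tag{B.5}$$
In particular,
$$\tilde m(\mu)\ge W\{\Phi(d-\nu)-\Phi(-\nu)\}\ge\{1-o(1)\}W\Phi(d-\nu).\tag{B.6}$$
Since $\tilde g(z)\le4e^{\beta(|z|-a)}$, we have $\tilde m(0)\le8e^{-\beta a+\beta^2/2}=o\{\tilde m(1)\}$. Thus $\tilde F\sim\tilde m$ uniformly for $\mu\ge1$.

On $[0,a]$ we have $\omega(z)\le4e^{-(a-z)(z-r)/2}$, and on $[a,\infty)$ we have $\omega(z)\le4(1+u)e^{-a(z-a)/2}$. Consequently $\omega\le e^{o(a^2)}$ on $[0,a/4]$, and
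$$\omega(z)\le Ce^{-a|z-a|/10}\quad(z\ge a/4),\qquad \int_{a/4}^\infty\omega\sim K_1/a.\tag{B.7}$$
Let $s=(y/a)^{1/2}$, so that $s=o(y)$ and $as=(ay)^{1/2}$. We split (B.4) into three parts.

1. By (B.5) and (B.6), the range $[0,a/4]$ contributes $o(\kappa)\tilde m(\mu)$.

2. For $a/4\le z\le a+s$, the definition of $\Lambda$ gives
$$\frac{\Phi(d-\nu)}{\varphi(z-\nu)}\ge\Lambda(d-z)\ge\Lambda(y-s)\sim\Lambda(y).$$
By (B.6) and (B.7), this range contributes at most $\{1+o(1)\}\kappa\tilde m(\mu)$.

3. On $[a+s,d]$ we have $g/\tilde g=\omega\le C\exp\{-(ay)^{1/2}/10\}$. Beyond $d$ we have $g/\tilde g\le C(1+ay)e^{-ay/2}$. Both bounds are $o(\kappa)$, so this range contributes $o(\kappa)\tilde m(\mu)$. ∎

Put $V=2\varphi(a)\Lambda(y)$. The range $|z|\le d$ contributes at most $V$ to $\mathrm E\tilde g^2$. If $0\le te^{\beta y}\le1/2$, the contribution of $|z|>d$ to $\mathrm E(\tilde g^2e^{t\tilde g})$ is, by (B.1),
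$$O\{e^{2\beta y}\varphi(d)/a\}=O\{\varphi(a)e^{ry-y^2/2}/a\}=O(Vr/a)=o(V).$$
Therefore $\mathrm E\tilde g^2\le\{1+o(1)\}V$. If $t>0$ and $te^{\beta y}\to0$, then also
$$\log\mathrm Ee^{t\{\tilde g-\tilde m(0)\}}\le\tfrac12t^2\mathrm E(\tilde g^2e^{t\tilde g})\le\{1+o(1)\}t^2V/2.\tag{B.8}$$
We shall use the values
$$c_1=ca\Lambda(y)/R,\qquad t_1=(2c_1/V)^{1/2}=R^{-1/2}e^{-\ell/2}.$$
Since $\beta y\le\{(1-\eta)\ell+1\}/2$, we have $t_1e^{\beta y}\to0$. From (B.2) and the properties of $\Lambda$,
$$\frac{\sigma(2c)^{1/2}}{\kappa}\sim t_1V,\qquad c_1\ge\{1-\eta-o(1)\}\frac{ca\Lambda(\ell/a)}{R}.\tag{B.9}$$

### B.3. Proof of Theorem 4

*Lower bound in (a).* Let $q\in\mathcal A(x)$. Integrate Lemma 4 against its mixing distribution, and use (B.3) and (B.9). This gives $\int\tilde gq-\tilde m(0)\ge\{1-o(1)\}t_1V$. By (A.2) with $h=t_1\tilde g$, and by (B.8),
$$D(q)\ge\{1-o(1)\}t_1^2V/2=\{1-o(1)\}c_1.$$
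Now use (B.9) and let $\eta\to0$.

*Upper bound in (a).* For this part only, take $y=\ell/a$, with $r$, $\beta=(a+r)/2$ and $d=a+y$ defined accordingly. Again $r=o(a)$. Put
$$w^2=(1+\eta)e^{-\ell}/R,\qquad \varepsilon=2w\varphi(a)/\varphi(a-\beta)=we^{-3a^2/8+o(a^2)}.$$
Let $H$ have mass $\varepsilon/2$ at each of $\pm\beta$ and the rest at $0$, and let $q=H*\varphi$. Fatou's lemma, with $z-a$ scaled by $a$, and the bound on $\mathrm Eg$ in (B.2) give $F(\beta)\ge\{1-o(1)\}K_1\varphi(a-\beta)/a$. Hence
$$\varepsilon F(\beta)\ge\{(1+\eta)^{1/2}-o(1)\}\sigma(2c)^{1/2},\tag{B.10}$$
and eventually $q\in\mathcal A(x)$.

With $v(z)=we^{\beta(|z|-a)}$, we have $-\varepsilon\le q/\varphi-1\le v$. The function $(1+s)\log(1+s)-s$ is at most $s^2$ on $[-1,0]$, and at most $\min(s^2/2,s^{3/2})$ on $[0,\infty)$. Therefore
$$D(q)\le\varepsilon^2+\int_0^dv^2\varphi+2\int_d^\infty v^{3/2}\varphi.\tag{B.11}$$
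The middle term is at most $w^2\varphi(a)\Lambda(y)$, and the first is negligible in comparison with this bound. Since $0<ry\le1$, the value $v(d)$ is bounded away from $0$ and $\infty$. Since $d-3\beta/2\ge a/5$ eventually, the last term is
$$O\{v(d)^2\varphi(d)/a\}=O\{w^2\varphi(a)\Lambda(y)\,r/a\},$$
which is also negligible. Thus
$$D(q)\le\{1+\eta+o(1)\}\,ca\Lambda(\ell/a)/R.\tag{B.12}$$
Letting $\eta\to0$ proves (a).

*Proof of (b).* Place total mass $\{x-m(0)\}/F(\mu)$ at $\pm\mu$ and the rest at zero, and let $\mu\to\infty$. Since $F(\mu)\sim\mu^2/2$, (A.2) gives $c^*\le x-m(0)$.

For $0<t<1$ we have $(e^{tg}-1-tg)e^{-u}\le2e^{-(1-t)|u|}$. Hence
$$\bar\psi(t)\le\mathrm E(e^{tg}-1-tg)\le\frac{16\varphi(a)}{(1-t)a}=\frac{16ce^\ell}{1-t}.$$
Take $t=1/(1+e^{\ell/2})$ in (3.1). ∎

### B.4. Proof of Theorem 5

Put $B=\sigma(2NL)^{1/2}$ and $\tilde B=Nt_1V$, so that $\tilde B\sim B/\kappa$ by (B.9). Let $\tilde G$ and $\tilde b$ be the statistic and threshold for $\tilde g$.

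*Thresholds.* For each fixed real $s$, we have $L^{-1}N\bar\psi(sc^{1/2}/\sigma)\to s^2/2$. The Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] and (A.1) give
$$b=Nm(0)+\{1+o(1)\}B.$$
By (B.8) with $t=t_1$,
$$\mathrm P_0\{\tilde G(J)>N\tilde m(0)+(1-\eta/2)\tilde B\}\le e^{-\{1-\eta-o(1)\}Nc_1}.$$
In case (a), (B.9) gives $\log(T/\alpha')\le\{1-2\eta+o(1)\}Nc_1$. So (A.1) shows that eventually $\tilde b\le N\tilde m(0)+(1-\eta/2)\tilde B$.

*Alternatives with $\sum F(\mu_i)\le(1-\eta/4)B$.* For $g=\log(1+e^u)$ we have $(g')^2\le(a^2+2)g$. Thus $G^{1/2}$ is an $a$-Lipschitz function of $(Z_1,\dots,Z_N)$. Gaussian concentration gives, for $\Delta>0$,
$$\mathrm P(G>\mathrm EG+\Delta)\le\exp\Big\{-\frac{\Delta^2}{8a^2(\mathrm EG+\Delta)}\Big\}.$$
Take $\Delta=\eta B/8$. By (B.2) and $B=o(N\sigma^2)$, we have $\mathrm EG+\Delta=O(a^2N\sigma^2)$. Hence $\mathrm P\{G(J_0)>b\}\le e^{-\varepsilon'L/a^4}$ for some $\varepsilon'>0$. The union bound of Lemma 1 shows that $\operatorname{pow}_g\to0$ uniformly.

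*Alternatives with $\sum F(\mu_i)\ge(1-\eta/4)B$.* Lemma 4 gives $\sum\tilde F(\mu_i)\ge(1-\eta/3)\tilde B$ for large $N$. By monotonicity we may shrink $\boldsymbol\mu$ until equality holds.

Let $U=\tilde g\min(\tilde g,e^{\beta y})$. Then $(\tilde g')^2\le5a^2U$ almost everywhere. The function $2e^{\beta y}\tilde g-U$ is nondecreasing in $|z|$, so
$$\mathrm EU(Z+\mu)\le\mathrm EU(Z)+2e^{\beta y}\tilde F(\mu).$$
The Gaussian Poincaré inequality now gives
$$\operatorname{var}\tilde G(J_0)\le5a^2\{N\,\mathrm E\tilde g^2+2e^{\beta y}\tilde B\}=O(a^2NV).$$
This is $o(\tilde B^2)$, because $\tilde B^2=2N^2Vc_1\ge NVL$ eventually. The mean of $\tilde G(J_0)$ exceeds $\tilde b$ by at least $\eta\tilde B/6$. By Chebyshev's inequality, $\operatorname{pow}_{\tilde g}\to1$ uniformly. This proves (a).

*Proof of (b).* Use the mixture $q$ from the upper bound in Section B.3. By (B.12), $ND(q)\le\{1+\eta+o(1)\}\rho L$. The bound (B.11) also holds, up to a constant factor, for $\int q\log^2(q/\varphi)$. So in Lemma 3 we have $\operatorname{var}(\log Q)=O(\rho L)$. Taking $s=(1+2\eta)\rho L$ there shows that the average rejection probability tends to zero.

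The expected number of carriers is $N\varepsilon=Le^{\ell/2+a^2/8+o(a^2)}$, which tends to infinity. By (B.10), the random alternative satisfies $\sum F(\mu_i)\ge(1+\eta/3)B$ with probability tending to one. Some alternative in this set therefore has rejection probability $o(1)$.

For any alternative in this set, shrink $\boldsymbol\mu$ until equality holds. The Poincaré inequality then gives
$$\operatorname{var}G(J_0)\le(a^2+2)\,\mathrm EG(J_0)=O(a^4N\sigma^2)=o(B^2),$$
so $\operatorname{pow}_g\to1$. ∎
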